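# Lopsided convergence: a relaxation and its necessity under small perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Royset and Wets proved that tight lopsided convergence of bifunctions on metric spaces implies convergence of the values and solutions of minsup problems. We weaken the hypothesis and prove a converse. Tight convergence in an arbitrarily thin band around a finite optimal value suffices, and separability can be replaced by an optimal cardinality bound. For the converse, assume that the optimal values are finite, that the limit satisfies a semicontinuity condition, and that it has at least two $\varepsilon$-optimal decisions for every $\varepsilon>0$. Suppose that, for every tolerance and every sufficiently small uniformly continuous perturbation, the gap between the near-solution sets of the approximating and actual problems vanishes. Then, after subtraction of constants, all sufficiently small perturbations of the bifunctions converge tightly in a band. No compactness, convexity or separability is needed. If the outer space is complete, we also give an equivalent condition on the unperturbed data. The equivalence between stability of values and of solutions extends to any finite number of stages, and to infinitely many for closed domains and Borel objectives.

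**Keywords** Lopsided convergence · Minsup problems · Tightness · Stability of solutions · Multistage problems

**Mathematics Subject Classification** 49J45 · 49J53 · 90C31 · 90C47

## 1 Introduction

Lopsided convergence goes back to Attouch and Wets [1]. Jofré and Wets [9,10] developed it for finite-valued bifunctions on product sets, and Royset and Wets [18] for arbitrary domains in metric spaces. The main result of [18] (Theorem 4.8, supplemented by Theorem 4.7) derives convergence of minsup-values and minsup-points from *tight* lopsided convergence. Other sufficient conditions are due to Lignola and Morgan [13,14] and Diem [8], and, for value functions and solution mappings, to Cotrina, Fierro and López [5]. We know of no converse for minsup problems.

For ordinary minimization, converses are classical. Epi-convergence survives continuous perturbations [6] and can be recovered from the values of perturbed problems [17, Theorem 7.37]. For convex functions, Attouch's theorem recovers it, up to constants, from the solutions of linearly perturbed problems; see [17, Theorem 12.35] and the refinement in [7]. Minsup problems present two further obstacles. The value is not concave in the perturbation, and a minsup-point records only the outer variable.

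We improve the theorem of [18] in two directions. First, its conclusions hold when convergence is required only near the optimal value, and its separability assumption can be weakened to a sharp cardinality bound (Theorem 3.4 and Proposition 3.5).

Second, the weakened hypothesis is necessary once the conclusions are required to survive small uniformly continuous perturbations. This is the main result, Theorem 4.7. It assumes finite values, a semicontinuity property of the limit, and two distinct near-optimal decisions at every tolerance. Up to additive constants, each conclusion *taken alone* is then equivalent to tight convergence in a band of all slightly perturbed bifunctions. So is the apparently much weaker requirement that *some* near-solution of the approximating problem be close to *some* near-solution of the actual one. Stability of the outer solutions thus forces convergence of the inner problems within the band. We also show that the last two assumptions cannot be dropped.

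Several tools are borrowed. The telescoping sum in Theorem 4.3 adapts Rockafellar's integration of cyclically monotone mappings [16, Section 24]; we combine it with a gluing argument that compensates for the lack of concavity. Our test functions are Pasch–Hausdorff envelopes [17, Example 9.11]. The mixture of pointwise and uniform approximation in Definition 4.1 has one-level precedents in the proximal topology [2] and in the uniform form of epi-convergence used in [19].

Section 2 fixes notation and motivates the perturbations. Section 3 treats sufficiency, Sect. 4 necessity, and Sect. 5 problems with more stages. The spaces $X$ and $Y$ are arbitrary metric spaces, $X\times Y$ has the maximum metric, and all metrics are denoted by $d$.

## 2 Motivation

### 2.1 Approximation of minsup problems

A *bifunction* $F$ is a real-valued function on a nonempty set $\operatorname{dom}F\subset X\times Y$. Let $C$ be the projection of $\operatorname{dom}F$ on $X$ and $D(x)$ its section at $x$. For $x\in C$ and $y\notin D(x)$, put $F(x,y)=-\infty$. For bounded $G:X\times Y\to\mathbb R$ and $\varepsilon\ge0$, define

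$$f_G(x)=\sup_{y\in D(x)}(F+G)(x,y)\ \text{ for }x\in C,\qquad f_G(x)=\infty\ \text{ for }x\notin C,$$

$$v(G)=\inf f_G,\qquad S_\varepsilon(G)=\{x\in C: f_G(x)\le v(G)+\varepsilon\}.$$

These are the sup-projection, the minsup-value and the $\varepsilon$-minsup-points of $F+G$. For $G=0$ we write $f$, $v$ and $S_\varepsilon$. Objects associated with bifunctions $F^\nu$, $\nu\in\mathbb N$, carry the superscript $\nu$. The letter $N$ denotes an infinite subset of $\mathbb N$, and $\to_N$ is convergence along $N$. Limits of sets are taken in the sense of Painlevé–Kuratowski.

Suppose that none of $f,f^\nu$ is identically $\infty$ and that $F^\nu$ lop-converges tightly to $F$. Theorem 4.8 of [18] states that $v^\nu\to v\in\mathbb R$, that $\operatorname{InnLim}S^\nu_\varepsilon\supset S_0$ for $\varepsilon>0$, and, for separable $X$, that $S^\nu_{\varepsilon^\nu}\to S_0$ for some $\varepsilon^\nu\downarrow0$.

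### 2.2 Small perturbations

These conclusions depend only on the sup-projections, so for a single problem they cannot imply convergence of the bifunctions. An objective is rarely known exactly, however, and an approximation should remain valid when the objective is changed slightly. We therefore consider, for $0<\rho<\infty$,

$$\mathcal G(\rho)=\{G:X\times Y\to[-\rho,\rho]\ :\ G\text{ is uniformly continuous}\}.$$

**Loss of convergence under perturbation.** Let $X=[0,1]$ and $Y=[0,\infty)$. Let $F=0$ on $X\times\{0\}$ and $F^\nu=0$ on $X\times\{0,\nu\}$. Then $F^\nu$ lop-converges tightly to $F$, and the lop-distance of [18] is zero because $f^\nu=f$. For $G(x,y)=\rho|x-\min\{1,y\}|$, however,
$$S_0(G)=\{0\},\qquad S_0^\nu(G)=\{1/2\},$$
no matter how small $\rho$ is. Section 4 identifies the condition that is missing here.

## 3 Lopsided convergence in a band

### 3.1 Definition

**Definition 3.1** (*$\rho$-lop-convergence*) Let $v$ be finite and $\rho\in(0,\infty]$. We say that $F^\nu$ *$\rho$-lop-converges* to $F$ when the following hold.

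(a) If $x^\nu\in C^\nu\to_N x$ and $\limsup_{N}f^\nu(x^\nu)<v+\rho$, then $x\in C$, and for every $y$ with $F(x,y)>v-\rho$ there are $y^\nu\in D^\nu(x^\nu)\to_N y$ such that $\liminf_N F^\nu(x^\nu,y^\nu)\ge F(x,y)$.

(b) If $f(x)<v+\rho$, then there are $x^\nu\in C^\nu\to x$ such that, whenever $y^\nu\in D^\nu(x^\nu)\to_N y$,
$$\limsup\nolimits_N F^\nu(x^\nu,y^\nu)\le\max\{F(x,y),\,v-\rho\}.$$

We call $F$ *$\rho$-closed* if (a) and (b) hold for $F^\nu=F$, with $x^\nu=x$ in (b).

Both notions weaken as $\rho$ decreases. A bifunction is $\infty$-closed if, for example, it is continuous on its domain, $C$ is closed, and $D$ is inner semicontinuous with closed values.

**Comparison with lop-convergence.** Definition 3.1 of [18] exceeds the case $\rho=\infty$ in two respects. It requires the points $y^\nu$ in (a) for $x\in C$ even when $f^\nu(x^\nu)$ is unbounded above, and it requires (b) also at points of $C$ where $f=\infty$. Both differences disappear if $F$ and the $F^\nu$ have a common upper bound.

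For finite $\rho$ the relaxation is substantial. Let $F(x,y)=x^2-y^2$ on $[-1,1]^2$. Let $F^\nu=F$ for even $\nu$, and let $F^\nu$ be the restriction of $F$ to $[-1/2,1/2]^2$ for odd $\nu$. Since $x^2<1/8$ and $F(x,y)>-1/8$ imply $|y|<1/2$, Definition 3.1 holds with $\rho=1/8$. Yet $F^\nu$ does not lop-converge to $F$, and the $f^\nu$ have no epi-limit.

**Proposition 3.2** (Continuous perturbations) *If $F^\nu$ $3\rho$-lop-converges to $F$ and $G$ is bounded and continuous with $|G|\le\rho$, then $F^\nu+G$ $\rho$-lop-converges to $F+G$. For such $G$, if $F$ is $3\rho$-closed, then $F+G$ is $\rho$-closed.*

*Proof* For $\rho=\infty$ this follows from the continuity and boundedness of $G$. For finite $\rho$ we have $|v(G)-v|\le\rho$. Hence the points and sequences covered by Definition 3.1 for $F+G$ and $\rho$ are covered for $F$ and $3\rho$. The same approximating sequences work, because $G$ is continuous and $v-3\rho+G\le v(G)-\rho$. □

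### 3.2 Tightness

We retain the tightness conditions of [18, Definitions 3.5 and 3.6], with the first imposed only within the band.

**Definition 3.3** (*Tight $\rho$-lop-convergence*) The convergence is *tight* when:

(a) the sequences in Definition 3.1(b) can be chosen so that, for each of them and each $\varepsilon>0$, some compact $B\subset Y$ satisfies $\sup_{y\in B}F^\nu(x^\nu,y)\ge f^\nu(x^\nu)-\varepsilon$ for large $\nu$;

(b) for each $\varepsilon>0$, some compact $A\subset X$ satisfies $\inf_Af^\nu\le v^\nu+\varepsilon$ for large $\nu$.

The hypotheses of [18, Theorem 4.8] therefore imply tight $\rho$-lop-convergence for every $\rho$.

### 3.3 Consequences for values and solutions

The *bounding number* $\mathfrak b$ is the least cardinality of a family of sequences in $\mathbb N$ whose members are not all eventually dominated by one sequence. It is a regular uncountable cardinal, and $\mathfrak b>\aleph_1$ is consistent with ZFC [4].

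**Theorem 3.4** (Sufficiency) *Suppose that $v$ is finite and that $F^\nu$ $\rho$-lop-converges tightly to $F$ for some $\rho\in(0,\infty]$. Then:*

(a) $v^\nu\to v$;

(b) $\operatorname{OutLim}S^\nu_{\varepsilon^\nu}\subset S_0\subset\operatorname{InnLim}S^\nu_\varepsilon$ *for all $\varepsilon^\nu\downarrow0$ and $\varepsilon>0$;*

(c) *if $S_0$ has a dense subset of cardinality less than $\mathfrak b$, then $S^\nu_{\varepsilon^\nu}\to S_0$ for some $\varepsilon^\nu\downarrow0$.*

*Proof* For (a) and (b) we localize the argument of [18]. If $x\in C$, then $f(x)>v-\rho$, so $f(x)$ is the supremum of those values $F(x,y)$ that exceed $v-\rho$. Applying Definition 3.1(a) to a subsequence that realizes the lower limit gives

$$\liminf\nolimits_N f^\nu(x^\nu)\ge\min\{f(x),v+\rho\}\quad\text{whenever }x^\nu\to_Nx.\tag{1}$$

If $f(x)<v+\rho$, the sequence in Definition 3.3(a) satisfies

$$\limsup f^\nu(x^\nu)\le f(x).\tag{2}$$

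Otherwise, $f^\nu(x^\nu)>f(x)+2\varepsilon$ infinitely often for some $\varepsilon>0$. Tightness then gives $y^\nu\to_Ny$ with $F^\nu(x^\nu,y^\nu)>f(x)+\varepsilon$, contrary to Definition 3.1(b).

By (2), $\limsup v^\nu\le v$. If $v^\nu<v-2\varepsilon$ infinitely often, Definition 3.3(b) gives a convergent subsequence with $f^\nu(x^\nu)<v-\varepsilon$, contrary to (1). This proves (a). The two inclusions in (b) now follow from (1) and (2), respectively.

For (c), let $Q$ be the dense subset. For $x\in Q$ and $k\in\mathbb N$, use (b) to choose $n_x(k)$ such that
$$\operatorname{dist}(x,S^\nu_{1/k})<1/k\quad\text{for }\nu\ge n_x(k).$$
Some strictly increasing sequence $n(\cdot)$ eventually dominates every $n_x$. Put $\varepsilon^\nu=1/k$ for $n(k)\le\nu<n(k+1)$, and $\varepsilon^\nu=1$ for $\nu<n(1)$. The closed set $\operatorname{InnLim}S^\nu_{\varepsilon^\nu}$ contains $Q$ and hence $S_0$. Part (b) gives the outer inclusion. □

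The separability assumption in [18] is justified there by an example in [3], which uses the continuum hypothesis; see also [12] for the nonseparable case. The exact threshold is the one in (c).

**Proposition 3.5** (Sharpness of the cardinality bound) *If $X$ has no dense subset of cardinality less than $\mathfrak b$, then there are bounded bifunctions that lop-converge tightly in the sense of [18] and for which $S^\nu_{\varepsilon^\nu}\to S_0$ fails for every $\varepsilon^\nu\downarrow0$.*

*Proof* The union over $k$ of maximal $(1/k)$-separated sets is dense. Since $\mathfrak b$ has uncountable cofinality, one of these sets contains a set $C$ of cardinality $\mathfrak b$. Fix $x_0\in C$, $y_0\in Y$, and a family $\{n_x:x\in C\setminus\{x_0\}\}$ of strictly increasing sequences that no single sequence eventually dominates.

On $C\times\{y_0\}$, let $F=0$ and $F^\nu(x_0,y_0)=0$. For $x\ne x_0$, let $F^\nu(x,y_0)=1/k$, where $k$ is the largest index with $n_x(k)\le\nu$, or $k=1$ if there is none. Since $C$ is closed and discrete and $F^\nu\to0$ pointwise, $F^\nu$ lop-converges to $F$. Tightness holds with $A=\{x_0\}$ and $B=\{y_0\}$.

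Suppose that $\varepsilon^\nu\downarrow0$ and $S^\nu_{\varepsilon^\nu}\to S_0=C$. By discreteness, each $x\in C$ satisfies $F^\nu(x,y_0)\le\varepsilon^\nu$ for large $\nu$. Choose $m(k)\ge k$ with $\varepsilon^{m(k)}<1/k$. For each $x\neq x_0$ and all large $k$, we get $F^{m(k)}(x,y_0)<1/k$ and hence $n_x(k)\le m(k)$. This contradicts the choice of the family. □

## 4 Necessity of lopsided convergence

In this section, $v$ and all $v^\nu$ are finite and

$$v^\nu\to v=0.\tag{3}$$

This normalization can always be arranged by subtracting from each bifunction its minsup-value, which changes none of the solution sets.

### 4.1 Stability properties

Let $u,w$ be functions from a metric space to $[-\infty,\infty)$. We write $w\preceq_{\rho,\varepsilon}u$ if, for every $z$ with $w(z)>-\rho$, there is $z'$ such that
$$d(z,z')\le\varepsilon\quad\text{and}\quad u(z')\ge w(z)-\varepsilon.$$

**Definition 4.1** (*Shadowing*) For $0<\rho<\infty$, the sequence $F^\nu$ is *$\rho$-shadowed* by $F$ if the following hold for every $\varepsilon>0$.

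(a) If $f(x)<\rho$, then for all large $\nu$ there is $x'\in C^\nu$ with $d(x,x')\le\varepsilon$ and $F^\nu(x',\cdot)\preceq_{\rho,\varepsilon}F(x,\cdot)$.

(b) There is a finite set $A\subset X$ such that, for all large $\nu$, each $x'$ with $f^\nu(x')<\rho$ and $\operatorname{dist}(x',A)>\varepsilon$ admits $x\in C$ with $d(x,x')\le\varepsilon$ and $F(x,\cdot)\preceq_{\rho,\varepsilon}F^\nu(x',\cdot)$.

Informally, the approximations may move off to infinity provided that $F$ accompanies them. Condition (a) fails in the example of Sect. 2.2.

Let $\operatorname{gap}(A,B)=\inf\{d(a,b):a\in A,\ b\in B\}$. For $0<\rho<\infty$, we compare six properties. The first five are required **for every** $G\in\mathcal G(\rho)$.

- $(\mathrm{Lop}_\rho)$: $F^\nu+G$ $\rho$-lop-converges tightly to $F+G$.
- $(\mathrm{Val}_\rho)$: $v^\nu(G)\to v(G)$.
- $(\mathrm{Inn}_\rho)$: $\operatorname{InnLim}S^\nu_\varepsilon(G)\supset S_0(G)$ for all $\varepsilon>0$.
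- $(\mathrm{Out}_\rho)$: $\sup\{\operatorname{dist}(x,S_\varepsilon(G)):x\in S^\nu_\delta(G)\}\to0$ for all $0<\delta<\varepsilon\le\rho$.
- $(\mathrm{Gap}_\rho)$: $\operatorname{gap}(S^\nu_\varepsilon(G),S_\varepsilon(G))\to0$ for all $\varepsilon>0$.

The sixth involves no perturbation.

- $(\mathrm{Sh}_\rho)$: $F^\nu$ $\rho$-lop-converges to $F$ and is $\rho$-shadowed by $F$.

Each property weakens as $\rho$ decreases.

### 4.2 From solutions to values

Except in Proposition 4.2(b), the only property of $f_G$ and $f_G^\nu$ used in this subsection is

$$f_G(x)\le f_{G'}(x)+\sup_{y\in Y}\big[G(x,y)-G'(x,y)\big].\tag{4}$$

It implies that $f_{G+g}=f_G+g$ when $g$ depends only on $x$, and that $f_G(x)$ depends on $G$ only through $G(x,\cdot)$.

**Proposition 4.2** (Proximity of solutions)

(a) $(\mathrm{Val}_{2\rho})\Rightarrow(\mathrm{Out}_\rho)\Rightarrow(\mathrm{Gap}_\rho)$.

(b) *If $F$ is $3\rho$-closed, then* $(\mathrm{Inn}_{2\rho})\Rightarrow(\mathrm{Gap}_\rho)$.

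*Proof* Fix $G\in\mathcal G(\rho)$ and $0<\varepsilon\le\rho$. Larger values of $\varepsilon$ only reduce the gap.

For (a), let $0<\delta<\varepsilon$ and $s>0$, and put
$$g=\varepsilon\min\{1,\operatorname{dist}(\cdot,S_\varepsilon(G))/s\}.$$
Then $G-g\in\mathcal G(2\rho)$ and $f_G-g\ge v(G)$ everywhere, so $v(G-g)\ge v(G)$. If some point of $S^\nu_\delta(G)$ is at distance at least $s$ from $S_\varepsilon(G)$, then $v^\nu(G-g)\le v^\nu(G)+\delta-\varepsilon$. By $(\mathrm{Val}_{2\rho})$, this happens for only finitely many $\nu$. The second implication holds because $\emptyset\ne S^\nu_{\varepsilon/2}(G)\subset S^\nu_\varepsilon(G)$.

For (b), take $x_0\in S_{\varepsilon/2}(G)$. By Proposition 3.2, $F+G$ is $\rho$-closed. Inequality (1), which does not use tightness, shows that $f_G$ is lower semicontinuous at $x_0$. Hence the nondecreasing function
$$\varphi(t)=f_G(x_0)-\inf\{f_G(x):d(x,x_0)\le t\}\in[0,\varepsilon/2]$$
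tends to $0$ as $t\downarrow0$. The function $\psi(t)=\int_1^2\varphi(st)\,ds$ is continuous, nondecreasing and bounded on $[0,\infty)$, and therefore uniformly continuous. Moreover, $\psi(0)=0$ and $\varphi\le\psi\le\varepsilon/2$.

With $g=\psi(d(\cdot,x_0))$, it follows that
$$x_0\in S_0(G+g)\quad\text{and}\quad S^\nu_{\varepsilon/2}(G+g)\subset S^\nu_\varepsilon(G).$$
Thus $(\mathrm{Inn}_{2\rho})$ gives $\operatorname{dist}(x_0,S^\nu_\varepsilon(G))\to0$. □

The next result is the central step of the converse.

**Theorem 4.3** (Solutions determine values) *If $S_\rho$ contains two distinct points, then* $(\mathrm{Gap}_{5\rho})\Rightarrow(\mathrm{Val}_\rho)$.

*Proof* Put $\Delta^\nu(G)=v^\nu(G)-v(G)$. By (3), $\Delta^\nu(0)\to0$.

*Step 1.* We show that, for $G\in\mathcal G(\rho)$ and uniformly continuous $g:X\to[0,4\rho]$,

$$\Delta^\nu(G+g)-\Delta^\nu(G)\to0.\tag{5}$$

Fix $m\in\mathbb N$ and $\varepsilon>0$. For $k=0,\dots,m$, let $G_k=G+(k/m)g\in\mathcal G(5\rho)$. Choose $p_k^\nu\in S_\varepsilon(G_k)$ and $q_k^\nu\in S^\nu_\varepsilon(G_k)$ with $d(p^\nu_k,q^\nu_k)\to0$. Evaluating $f^\nu_{G_{k+1}}$ at $q_k^\nu$ and $f_{G_k}$ at $p^\nu_{k+1}$ gives

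$$v^\nu(G_{k+1})-v^\nu(G_k)\le\frac{g(q_k^\nu)}m+\varepsilon,\qquad v(G_{k+1})-v(G_k)\ge\frac{g(p^\nu_{k+1})}m-\varepsilon.$$

Subtracting and summing over $k$, we obtain

$$\Delta^\nu(G+g)-\Delta^\nu(G)\le2m\varepsilon+\frac{g(p_0^\nu)-g(p_m^\nu)}m+\frac1m\sum_{k=0}^{m-1}\big[g(q_k^\nu)-g(p_k^\nu)\big].$$

The last sum tends to zero by uniform continuity. The upper limit of the left side is therefore at most $2m\varepsilon+4\rho/m$. Exchanging the roles of the two problems gives the same bound for its negative. Letting $\varepsilon\downarrow0$ and then $m\to\infty$ proves (5).

*Step 2.* Let $x_0\in S_\rho$, $s>0$ and $B=\{x:d(x,x_0)<s\}$. We show that, if $G,G'\in\mathcal G(\rho)$ agree on $B\times Y$, then

$$\Delta^\nu(G)-\Delta^\nu(G')\to0.\tag{6}$$

Put $g=4\rho\min\{1,d(\cdot,x_0)/s\}$. Then $v(g)\le f(x_0)\le\rho$, and (5) gives $\Delta^\nu(g)\to0$. For large $\nu$, we thus have $v^\nu(g)<3\rho/2$ and $v^\nu>-\rho/2$. For $H\in\{G,G'\}$ and $x\notin B$, it follows that

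$$v^\nu(H+g)<\frac{5\rho}2<v^\nu-\rho+4\rho\le f^\nu_{H+g}(x).$$

Hence $v^\nu(H+g)=\inf_Bf^\nu_{H+g}$, which is the same for both choices of $H$. The same argument applies to $v(H+g)$. Therefore $\Delta^\nu(G+g)=\Delta^\nu(G'+g)$ for large $\nu$, and (5) yields (6).

*Step 3.* Take distinct $x_0,x_1\in S_\rho$ and a Lipschitz function $\theta:X\to[0,1]$ that equals $0$ near $x_0$ and $1$ near $x_1$. For $G\in\mathcal G(\rho)$, the product $\theta G$ belongs to $\mathcal G(\rho)$. Applying (6) at $x_0$ and at $x_1$ gives
$$\Delta^\nu(\theta G)-\Delta^\nu(0)\to0\quad\text{and}\quad\Delta^\nu(G)-\Delta^\nu(\theta G)\to0.$$
Hence $\Delta^\nu(G)\to0$. □

### 4.3 From values to bifunctions

For $x\in C$, let $F_x$ be the function on $X\times Y$ that equals $F$ on $\{x\}\times D(x)$ and $-\infty$ elsewhere. Thus $f_G(x)=\sup(F_x+G)$.

**Lemma 4.4** (Test functions) *Let $u:X\times Y\to[-\infty,\infty)$ and $0<\varepsilon\le\rho$.*

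(a) *If $u\le\rho$, then there is $G\in\mathcal G(2\rho)$ with $\sup(u+G)\le0$ such that every $w$ with $\sup(w+G)<\varepsilon$ satisfies $w\preceq_{\rho,\varepsilon}u$.*

(b) *If $w\preceq_{\rho,\varepsilon}u$ and $G\in\mathcal G(r)$ has modulus of continuity $\omega$, then*
$$\sup(w+G)\le\max\{r-\rho,\ \sup(u+G)+\varepsilon+\omega(\varepsilon)\}.$$

*Proof* For (a), put $L=3\rho/\varepsilon$ and $G=-U$, where
$$U(z)=\max\Big\{-2\rho,\ \sup_{z'}\big[u(z')-Ld(z,z')\big]\Big\}.$$
Then $U$ is Lipschitz, $U\ge u$, and $-2\rho\le U\le\rho$. If $\sup(w+G)<\varepsilon$ and $w(z)>-\rho$, then $U(z)>w(z)-\varepsilon>-2\rho$. Some $z'$ therefore satisfies $u(z')-Ld(z,z')>w(z)-\varepsilon$. This gives both $u(z')>w(z)-\varepsilon$ and $Ld(z,z')<3\rho$.

For (b), points with $w(z)\le-\rho$ contribute at most $r-\rho$. At the other points, use the definition of $\preceq_{\rho,\varepsilon}$. □

**Proposition 4.5** (Values determine convergence) *If $(\mathrm{Val}_{2\rho})$ holds, then $F^\nu$ is $\rho$-shadowed by $F$. If $F$ is also $\rho$-closed, then $F^\nu$ $\rho$-lop-converges tightly to $F$. If both assumptions hold for all finite $\rho$, then $F^\nu$ $\infty$-lop-converges tightly to $F$.*

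*Proof* We first record an observation. Let $0<\varepsilon\le\rho$, suppose that $f^\nu(x^\nu)\le\rho$ for $\nu\in N$, and put $u=\sup_{\nu\in N}F^\nu_{x^\nu}$. The function $G$ from Lemma 4.4(a) has $v^\nu(G)\le0$ for $\nu\in N$, so $v(G)\le0$. Consequently,

$$F_{\hat x}\preceq_{\rho,\varepsilon}u\quad\text{for some }\hat x\in C.\tag{7}$$

Since $f(\hat x)\ge0>-\rho$, the point $\hat x$ is within $\varepsilon$ of some $x^\nu$, and $f(\hat x)\le\sup u+\varepsilon$.

*Shadowing.* It suffices to consider $\varepsilon\le\rho$. For Definition 4.1(a), apply Lemma 4.4(a) to $F_x$. Then $v(G)\le0$, so $v^\nu(G)<\varepsilon$ and $v^\nu>-\rho$ for large $\nu$. The first inequality gives $x'\in C^\nu$ with $F^\nu_{x'}\preceq_{\rho,\varepsilon}F_x$. The second ensures that $F^\nu_{x'}$ exceeds $-\rho$ somewhere, and hence $d(x,x')\le\varepsilon$.

Suppose that Definition 4.1(b) fails for $\varepsilon$. Inductively, taking for $A$ the points already chosen, we find $x^\nu$, $\nu\in N$, that are pairwise more than $\varepsilon$ apart, satisfy $f^\nu(x^\nu)<\rho$, and admit no point $x$ as in that condition. Apply (7) with $\varepsilon/2$. Exactly one $x^\nu$ lies within $\varepsilon/2$ of $\hat x$, so $F(\hat x,\cdot)\preceq_{\rho,\varepsilon/2}F^\nu(x^\nu,\cdot)$ for that index. This is a contradiction.

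*Definition 3.1(a).* Assume from now on that $F$ is $\rho$-closed. Let $x^\nu\to_Nx$ with $\limsup_Nf^\nu(x^\nu)<\beta<\rho$, and let $N'\subset N$ be infinite. For large $k$, apply (7) with $\varepsilon=1/k$ to the index set
$$N_k=\{\nu\in N':d(x^\nu,x)\le1/k,\ f^\nu(x^\nu)\le\beta\}.$$
This gives $\hat x_k\in C$ with $d(\hat x_k,x)\le2/k$ and $f(\hat x_k)\le\beta+1/k$. Closedness implies that $x\in C$. If $F(x,y)>-\rho$, it also gives $y_k\to y$ with $\liminf F(\hat x_k,y_k)\ge F(x,y)$.

Fix $\delta>0$. Applying the relation (7) at $(\hat x_k,y_k)$ for large $k$, we find $\nu\in N'$ and $y'$ with
$$d(y',y)<\delta\quad\text{and}\quad F^\nu(x^\nu,y')>F(x,y)-\delta.$$
Since $N'$ was arbitrary, such a point $y'$ exists for all but finitely many $\nu\in N$. A diagonal choice as $\delta\downarrow0$ produces the required $y^\nu$.

*Definition 3.1(b).* Let $f(x)<\rho$. Shadowing and a diagonal choice give $x^\nu\in C^\nu\to x$ and $\varepsilon^\nu\to0$ such that

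$$F^\nu(x^\nu,\cdot)\preceq_{\rho,\varepsilon^\nu}F(x,\cdot)\quad\text{for large }\nu.\tag{8}$$

Suppose that $y^\nu\to_Ny$ and $F^\nu(x^\nu,y^\nu)\to_N\gamma\in(-\rho,\infty]$. By (8), there are $\tilde y^\nu\to_Ny$ with $\liminf_NF(x,\tilde y^\nu)\ge\gamma$. Closedness gives $F(x,y)\ge\gamma$, as required.

*Tightness.* By (8), $f^\nu(x^\nu)\le f(x)+\varepsilon^\nu$ for large $\nu$, so Definition 3.1(a) applies to this sequence. Given $\varepsilon>0$, choose $y$ with $F(x,y)>\max\{-\rho,f(x)-\varepsilon/2\}$, and take the corresponding $y^\nu\to y$. The compact set $B=\{y,y^1,y^2,\dots\}$ satisfies Definition 3.3(a). If $x$ is chosen with $f(x)<\min\{\rho,\varepsilon/2\}$, then $A=\{x,x^1,x^2,\dots\}$ satisfies Definition 3.3(b), by (3).

Finally, suppose that the assumptions hold for all finite $\rho$. Then $F$ is $\infty$-closed and Definition 3.1(a) holds with $\rho=\infty$. For $f(x)<\infty$, the diagonal choice can be made so that (8) holds with $\rho$ replaced by some $\rho^\nu\to\infty$. The arguments following (8) then apply with $\rho=\infty$. □

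**Proposition 4.6** (Sufficiency of shadowing) *If $X$ is complete, then* $(\mathrm{Sh}_{3\rho})\Rightarrow(\mathrm{Val}_\rho)$.

*Proof* Let $G\in\mathcal G(\rho)$ have modulus $\omega$, and note that $|v(G)|\le\rho$. If $f_G(x)<v(G)+\rho$, then $f(x)<3\rho$. Definition 4.1(a) and Lemma 4.4(b) give, for small $\varepsilon>0$,
$$\limsup v^\nu(G)\le\max\{-2\rho,\ f_G(x)+\varepsilon+\omega(\varepsilon)\}.$$
Thus $\limsup v^\nu(G)\le v(G)$.

If $\liminf v^\nu(G)<v(G)$, there are $\alpha<v(G)$ and points $x^\nu$, $\nu\in N$, with $f_G^\nu(x^\nu)\le\alpha$. These satisfy $f^\nu(x^\nu)<2\rho$. If a subsequence converges to $x$, then Definition 3.1(a) gives $f_G(x)\le\max\{-2\rho,\alpha\}<v(G)$, which is impossible.

By completeness, some subsequence is therefore $\delta$-separated for some $\delta>0$. For small $\varepsilon<\delta/2$, only finitely many of its terms lie within $\varepsilon$ of the finite set in Definition 4.1(b). That condition and Lemma 4.4(b) yield
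$$v(G)\le\max\{-2\rho,\ \alpha+\varepsilon+\omega(\varepsilon)\}.$$
Letting $\varepsilon\downarrow0$ gives a contradiction. □

### 4.4 Characterization of stability

The preceding implications combine into the main result.

**Theorem 4.7** (Necessary and sufficient conditions) *Let $X$ and $Y$ be metric spaces, and let $F,F^\nu$ have finite minsup-values normalized by (3). Consider the properties*
$$(\mathrm{Lop}_\rho),\quad(\mathrm{Val}_\rho),\quad(\mathrm{Inn}_\rho),\quad(\mathrm{Out}_\rho),\quad(\mathrm{Gap}_\rho).$$

(a) *Suppose that $F$ is $\rho_0$-closed for some $\rho_0>0$ and that $S_\varepsilon$ has at least two points for every $\varepsilon>0$. If one of the properties holds for some $\rho>0$, then all of them hold for some $\rho>0$.*

(b) *Suppose that $F$ is $\infty$-closed and that $f$ is finite at two or more points. If one of the properties holds for every $\rho>0$, then all of them do. In that case, $F^\nu+G$ $\infty$-lop-converges tightly to $F+G$ for every bounded uniformly continuous $G$.*

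*If $X$ is complete, $(\mathrm{Sh}_\rho)$ may be added to the list. If $X$ has a dense subset of cardinality less than $\mathfrak b$, so may the property that each $G\in\mathcal G(\rho)$ admits $\varepsilon^\nu\downarrow0$ with $S^\nu_{\varepsilon^\nu}(G)\to S_0(G)$.*

*Proof* Suppose that $F$ is $3\rho$-closed and $S_\rho$ has two points. Theorem 3.4, Proposition 4.2 and Theorem 4.3 give

$$(\mathrm{Lop}_\rho)\Rightarrow(\mathrm{Val}_\rho)\text{ and }(\mathrm{Inn}_\rho),\qquad(\mathrm{Val}_{2\rho})\Rightarrow(\mathrm{Out}_\rho)\Rightarrow(\mathrm{Gap}_\rho),$$
$$(\mathrm{Inn}_{2\rho})\Rightarrow(\mathrm{Gap}_\rho),\qquad(\mathrm{Gap}_{5\rho})\Rightarrow(\mathrm{Val}_\rho).$$

Also, $(\mathrm{Val}_{3\rho})\Rightarrow(\mathrm{Lop}_\rho)$. Indeed, for $G\in\mathcal G(\rho)$, the bifunctions $F^\nu+G-v(G)$ and $F+G-v(G)$ then satisfy (3) and $(\mathrm{Val}_{2\rho})$. The latter bifunction is $\rho$-closed by Proposition 3.2, so Proposition 4.5 applies.

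These implications are available for all small $\rho$ in case (a), and for all large $\rho$ in case (b). Since the properties weaken as $\rho$ decreases, both equivalences follow. The last assertion of (b) follows in the same way from the last assertion of Proposition 4.5.

Propositions 4.5 and 4.6 cover $(\mathrm{Sh}_\rho)$. The final property follows from $(\mathrm{Lop}_\rho)$ by Theorem 3.4(c), since the bound on density passes to subspaces of a metric space, and it implies $(\mathrm{Inn}_\rho)$. □

On compact spaces, lopsided convergence is characterized by the usual consistency of solutions. For compact subsets of Euclidean spaces, the set $\mathcal P$ below can consist of the polynomials.

**Corollary 4.8** (Compact spaces) *Let $X$ and $Y$ be compact, and let $\mathcal P$ be uniformly dense in the continuous functions on $X\times Y$. Assume (3), that $F$ is $\infty$-closed, and that $f$ is finite at two or more points. Then $F^\nu$ $\infty$-lop-converges to $F$ if and only if*
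$$\operatorname{OutLim}S^\nu_{\varepsilon^\nu}(G)\subset S_0(G)\quad\text{for all }G\in\mathcal P\text{ and }\varepsilon^\nu\downarrow0.$$
*If $F$ and the $F^\nu$ have a common upper bound, this is also equivalent to lop-convergence in the sense of [18].*

*Proof* Tightness is automatic, so convergence implies the inclusions by Proposition 3.2 and Theorem 3.4.

Conversely, take $G\in\mathcal P$ and $x^\nu\in S^\nu_{1/\nu}(G)$. The inclusion and compactness give $\operatorname{dist}(x^\nu,S_0(G))\to0$. If $|G-G'|\le\varepsilon/4$, then $S_{\varepsilon/2}(G)\subset S_\varepsilon(G')$, and likewise for each $\nu$. By density, $(\mathrm{Gap}_\rho)$ holds for every $\rho$, and Theorem 4.7(b) applies. The last claim follows from the comparison in Sect. 3.1. □

We next examine the assumptions of Theorem 4.7. Closedness is itself a consequence of the convergence being characterized.

**Proposition 4.9** (Necessity of closedness) *If $(\mathrm{Lop}_{2\rho})$ holds, then $F$ is $\rho$-closed.*

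*Proof* By Theorem 3.4 and Proposition 4.5, $F^\nu$ is $\rho$-shadowed by $F$. Let $x_k\to x$ with $\limsup f(x_k)<\rho$. For large $k$, choose increasing indices $\nu_k$ and points $x_k'$ within $1/k$ of $x_k$ such that
$$F^{\nu_k}(x'_k,\cdot)\preceq_{\rho,1/k}F(x_k,\cdot).$$
Then $f^{\nu_k}(x_k')\le f(x_k)+1/k$. Definition 3.1(a) gives $x\in C$ and, if $F(x,y)>-\rho$, points $y_k'\to y$ with $\liminf F^{\nu_k}(x_k',y_k')\ge F(x,y)$. The displayed relation turns these into points $y_k\to y$ with $\liminf F(x_k,y_k)\ge F(x,y)$.

Next, let $f(x)<\rho$, $y_k\to y$ and $F(x,y_k)\to\gamma>-\rho$. Take $x^\nu\to x$ as in (2). Definition 3.1(a) gives increasing $\nu_k$ and $y_k'$ within $1/k$ of $y_k$ such that $F^{\nu_k}(x^{\nu_k},y_k')\ge F(x,y_k)-1/k$ for large $k$. Definition 3.1(b) then yields $\gamma\le F(x,y)$. □

**Absence of a second decision.** Let $Y=\{0,1\}$, $F=0$ on $X\times\{0\}$, and $F^\nu=0$ on $X\times\{1\}$. Then $(\mathrm{Val}_\rho)$ fails for every $\rho$. If $X$ is a single point, all solution sets nevertheless agree, so the two-point assumption cannot be dropped. If $X=[0,1]$, they agree for all perturbations $g(x)+h(y)$, so perturbations that couple the variables are needed.

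**Absence of completeness.** Let $X=(0,1]$ and let $Y$ be a single point. Let $F$ and $F^\nu$ vanish, with $C=[1/2,1]$ and $C^\nu=C\cup\{1/\nu\}$. Then $(\mathrm{Sh}_\rho)$ holds for every $\rho$, but $(\mathrm{Val}_\rho)$ fails for $G=\rho x$. The next section gives a criterion that needs neither completeness nor closedness.

## 5 Extension to multistage problems

Let $n\in\{2,3,\dots\}\cup\{\infty\}$, and let $Z$ be a product of $n$ metric spaces $Z_k$. Give $Z$ the maximum metric if $n<\infty$, and the metric $\sup_k\min\{d(z_k,z_k'),1/k\}$ otherwise. We view $Z$ as $X\times Y$ with $X=Z_1$.

Let $F$ be real-valued on a nonempty set $\operatorname{dom}F\subset Z$. A minimizer selects the odd coordinates and a maximizer the even ones, in order and with full knowledge of earlier choices. The choices made so far must always form an initial segment of a point of $\operatorname{dom}F$. If $n=\infty$, we assume that $\operatorname{dom}F$ is closed and $F$ is Borel. The same conventions apply to the $F^\nu$.

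A *policy* $\pi$ specifies a player's choice after every history at which that player moves. Let $P(\pi)\subset\operatorname{dom}F$ be the set of outcomes compatible with it. With $\sigma$ and $\tau$ ranging over the policies of the minimizer and maximizer, respectively, we have for bounded continuous $G$

$$v(G):=\inf_\sigma\sup_{P(\sigma)}(F+G)=\sup_\tau\inf_{P(\tau)}(F+G).\tag{9}$$

The inequality $\ge$ holds because $P(\sigma)$ and $P(\tau)$ intersect. Equality holds because, for each real $\alpha$, one player has a winning policy in the game that the minimizer wins when $F+G<\alpha$. For finite $n$, this follows by backward induction. For $n=\infty$, it is Martin's theorem: a game on a nonempty pruned tree over an arbitrary set is determined if its payoff set is Borel in the product of the discrete topologies [15], [11, Theorem 20.5]. That topology is finer than the one on $Z$, so the theorem applies.

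Define $f_G(x)$ by restricting the first infimum in (9) to policies whose first move is $x$. Then $v(G)=\inf f_G$, inequality (4) holds, and $S_\varepsilon(G)$ is the set of $\varepsilon$-optimal first moves. For $n=2$, these are the earlier definitions.

Put $u_\sigma=F$ on $P(\sigma)$ and $u_\tau=-F$ on $P(\tau)$, with the value $-\infty$ elsewhere. Shadowing is replaced by the following property.

- $(\mathrm{Pol}_\rho)$: for every policy $\pi$ of either player with $\sup u_\pi<\rho$, every $\varepsilon>0$ and all large $\nu$, the same player has a policy $\pi'$ for $F^\nu$ with $u^\nu_{\pi'}\preceq_{\rho,\varepsilon}u_\pi$.

**Theorem 5.1** (Multistage stability) *In this setting, suppose that the values are finite and satisfy (3). Then*
$$(\mathrm{Val}_{2\rho})\Rightarrow(\mathrm{Pol}_\rho),\qquad(\mathrm{Pol}_{3\rho})\Rightarrow(\mathrm{Val}_\rho),\qquad(\mathrm{Val}_{2\rho})\Rightarrow(\mathrm{Out}_\rho)\Rightarrow(\mathrm{Gap}_\rho).$$
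*If $S_\rho$ has at least two points, then also $(\mathrm{Gap}_{5\rho})\Rightarrow(\mathrm{Val}_\rho)$. In particular, if $S_\varepsilon$ has at least two points for every $\varepsilon>0$ and one of the four properties holds for some $\rho>0$, then all four hold for some $\rho>0$.*

*Proof* Proposition 4.2(a) and Theorem 4.3 rely only on (3) and (4), so they remain valid. It remains to prove the first two implications. Fix a player and let
$$W(G)=\inf_\pi\sup(u_\pi+G),$$
where $\pi$ ranges over that player's policies. By (9), $W(G)=v(G)$ for the minimizer and $W(G)=-v(-G)$ for the maximizer.

Assume $(\mathrm{Val}_{2\rho})$, and let $\sup u_\pi<\rho$ and $0<\varepsilon\le\rho$. Lemma 4.4(a), applied to $u_\pi$, gives $G\in\mathcal G(2\rho)$ with $W(G)\le0$. For large $\nu$, we have $W^\nu(G)<\varepsilon$, so some $\pi'$ satisfies $\sup(u^\nu_{\pi'}+G)<\varepsilon$. Hence $u^\nu_{\pi'}\preceq_{\rho,\varepsilon}u_\pi$.

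Assume $(\mathrm{Pol}_{3\rho})$, and let $G\in\mathcal G(\rho)$ have modulus $\omega$. Since $|W(G)|\le\rho$, every policy with $\sup(u_\pi+G)<W(G)+\rho$ satisfies $\sup u_\pi<3\rho$. For such a policy and small $\varepsilon>0$, Lemma 4.4(b) gives
$$\limsup W^\nu(G)\le\max\{-2\rho,\ \sup(u_\pi+G)+\varepsilon+\omega(\varepsilon)\}.$$
Thus $\limsup W^\nu(G)\le W(G)$. Applying this to the minimizer with $G$ and to the maximizer with $-G$ proves that $v^\nu(G)\to v(G)$. □

## References

1. Attouch, H., Wets, R.J-B: Convergence des points min/sup et de points fixes. C. R. Acad. Sci. Paris **296**, 657–660 (1983)
2. Beer, G.: Topologies on Closed and Closed Convex Sets. Kluwer, Dordrecht (1993)
3. Beer, G., Rockafellar, R.T., Wets, R.J-B: A characterization of epi-convergence in terms of convergence of level sets. Proc. Am. Math. Soc. **116**, 753–761 (1992)
4. Blass, A.: Combinatorial cardinal characteristics of the continuum. In: Handbook of Set Theory, pp. 395–489. Springer, Dordrecht (2010)
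5. Cotrina, J., Fierro, R., López, R.: Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence. arXiv:2608.25789 (2026)
6. Dal Maso, G.: An Introduction to Γ-Convergence. Birkhäuser, Boston (1993)
7. Daniilidis, A., Salas, D., Tapia-García, S.: A slope generalization of Attouch theorem. arXiv:2311.10849 (2023)
8. Diem, H.T.H.: Variational approximations of a dual pair of mathematical programming problems. Math. Anal. Convex Optim. **1**, 107–118 (2020)
9. Jofré, A., Wets, R.J-B: Variational convergence of bivariate functions: lopsided convergence. Math. Program. B **116**, 275–295 (2009)
10. Jofré, A., Wets, R.J-B: Variational convergence of bifunctions: motivating applications. SIAM J. Optim. **24**, 1952–1979 (2014)
11. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
12. Kimura, Y.: A characterization of epi-convergence of lower semicontinuous functions (in Japanese). RIMS Kôkyûroku **985** (1997)
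13. Lignola, M.B., Morgan, J.: Topological existence and stability for min sup problems. J. Math. Anal. Appl. **151**, 164–180 (1990)
14. Lignola, M.B., Morgan, J.: Convergences of marginal functions with dependent constraints. Optimization **23**, 189–213 (1992)
15. Martin, D.A.: Borel determinacy. Ann. Math. **102**, 363–371 (1975)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Rockafellar, R.T., Wets, R.J-B: Variational Analysis. Springer, Berlin (1998)
18. Royset, J.O., Wets, R.J-B: Lopsided convergence: an extension and its quantification. Math. Program. A **177**, 395–423 (2019)
19. Topalova, H., Zlateva, N.: Simultaneous perturbed minimization of a convergent sequence of functions. arXiv:2310.19749 (2023)
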